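# TERMINATION OR ONLY LINEAR CONVERGENCE OF THE FLETCHER-REEVES METHOD FOR FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

We study the Fletcher-Reeves method with exact line searches and no restarts, near a minimizer at which the Hessian is positive definite and Lipschitz continuous. We prove that iterates converging to such a point either reach it in finitely many steps or converge only linearly. No starting point or first direction is excepted. This alternative was known for quadratic functions. The Lipschitz condition is sharp: every weaker concave modulus of continuity permits superlinear convergence. For Hölder continuous Hessians, convergence is still only linear for almost every pair of a nearby starting point and a first direction.

KEY WORDS: Conjugate gradient, Fletcher-Reeves method, termination, linear convergence, backward analysis.

## 1 INTRODUCTION

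The Fletcher-Reeves method [5] is the oldest conjugate gradient method for the general problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where we take $n\ge2$. Let $g_k=g(x_k)=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,d_k. \tag{2}$$

We make no restarts, and the step-length $\alpha_k>0$ comes from an exact line search, so that

$$g_{k+1}^Td_k=0. \tag{3}$$

The standard first direction is $d_1=-g_1$, but we allow any downhill direction. Relations (2) and (3) give

$$g_k^Td_k=-\|g_k\|^2 \tag{4}$$

for $k\ge2$. After discarding one iteration if necessary, we assume (4) for $k=1$ too. The conjugate descent and Dai-Yuan methods then generate the same iterates (see [3]).

We call the sequence of iterates a *run*. It *terminates* if some $g_k$ is zero, and all later gradients are then defined to be zero. A convergent run *converges only linearly* if it does not terminate and

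$$\inf_k\ \|g_{k+1}\|/\|g_k\|>0. \tag{5}$$

This excludes Q-superlinear, multi-step superlinear and R-superlinear convergence.

When the method is restarted every $n$ iterations, it converges $n$-step quadratically on smooth strongly convex functions [1]. It was once conjectured that conjugate gradient methods are superlinearly convergent without restarts as well. Crowder and Wolfe [2] refuted this by a quadratic example with a non-standard first direction. Powell [9] proved that, for a strictly convex quadratic and any downhill first direction, the conjugate gradient method either terminates within $n+1$ iterations or converges only linearly. Yuan [12] obtained the termination bound by tracing the iterations backward, and gave an explicit limit on the speed of convergence. More recently, Das Gupta, Freund, Sun and Taylor [3] studied the opposite question of how slow the method can be on smooth strongly convex functions.

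The results of [2], [9] and [12] were motivated by nonlinear functions, but they apply to such a function only if it is exactly quadratic near the solution. They do not extend by continuity, because their bounds degenerate near the terminating starts. It is conceivable that a nonlinear run imitates terminating quadratic runs more and more closely, and so converges superlinearly. We know of no published result that excludes this.

We show that it cannot happen for the Fletcher-Reeves method if the Hessian is positive definite and Lipschitz continuous at the solution. Our main result, Theorem 3.5, gives constants $C$ and $\delta>0$ such that

$$\frac{\|g_{k+n}\|}{\|g_k\|}\le C\,\frac{\|g_{l+1}\|}{\|g_l\|}\qquad\text{whenever } 0<\|g_k\|\le\delta \text{ and } g_l\ne0. \tag{6}$$

The indices $k$ and $l$ are unrelated. Thus, once $\|g_k\|\le\delta$, the next $n$ iterations decide the outcome. If they miss the solution, then the method never terminates, and they provide a positive lower bound in (5). In particular, a run that does not terminate is never superlinearly convergent, however close to the solution it starts.

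Throughout the paper, $\Omega$ is a bounded open convex set containing $x_1$. The function $f$ is twice continuously differentiable near $\overline\Omega$ and constant on $\partial\Omega$. For some $0<m\le M$ we assume that

$$mI\preceq\nabla^2f(x)\preceq MI,\qquad x\in\Omega. \tag{7}$$

For example, $\Omega$ can be a level set $\{x: f(x)<a\}$ of a strongly convex function. Line searches are made within $\Omega$, where (3) has a unique solution. We take the minimizer to be $x^*=0$, with $f(0)=0$, and we put $A=\nabla^2f(0)$. For some $H\ge0$ and $0<\nu\le1$ we assume that

$$\|\nabla^2f(x)-A\|\le H\|x\|^\nu,\qquad x\in\Omega. \tag{8}$$

The Lipschitz case is $\nu=1$. Non-convex functions are treated in Corollary 3.6.

In Section 2 we show that the backward iteration is stable, and we deduce a bound on the progress made in $n$ steps. In Section 3 we carry this bound forward along the run and prove (6). In Section 4 we show that superlinear convergence is possible as soon as the Lipschitz condition is weakened, although under (8) it occurs only on a null set.

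## 2 BACKWARD ANALYSIS

We use the notations

$$r_j=\|g_j\|,\qquad s_j=-d_j/r_j^2,\qquad \tau_j=r_j\|s_j\|,\qquad Q(u)=\frac{u}{\|u\|^2},\qquad P(u)=\frac{Au}{u^TAu}.$$

This scaling of the directions is familiar from global convergence proofs (see [10]). Relations (2) and (4) become

$$s_j^Tg_j=1,\qquad s_{j+1}=s_j+Q(g_{j+1}), \tag{9}$$

which imply that

$$s_j^Tg_{j+1}=0,\qquad \|s_{j+1}\|^2=\|s_j\|^2+r_{j+1}^{-2}. \tag{10}$$

For $i\le j$ we therefore have $\|s_j\|\ge\|s_i\|\ge1/r_i$, so

$$\tau_j\ge1,\qquad r_j\le\tau_jr_i\quad(i\le j). \tag{11}$$

The departure from the quadratic case is measured by

$$e_j=g_{j+1}-g_j+P(s_j), \tag{12}$$

which is zero if $f(x)=\frac12x^TAx$.

In this section, $(g_j,s_j)$, $j=k,\dots,k+n$, is any sequence that satisfies (9). It need not come from a function. We fix a number $\tau\ge1$, and $C$ denotes various positive constants that depend only on $n,m,M$ and $\tau$.

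Let $D$ be the complex disc $|\zeta|\le1/(12M\tau)$, and let $\|\cdot\|_D$ be the maximum norm on $D$. We define the symmetric bilinear form

$$\langle u,v\rangle=u^T(I-\zeta A)^{-1}v,\qquad\zeta\in D.$$

It is analytic in $\zeta$, and it satisfies $\langle Au,v\rangle=\langle u,Av\rangle$ and

$$|\langle u,v\rangle|\le2\|u\|\|v\|,\qquad \langle u,v\rangle=u^Tv+\zeta\langle u,Av\rangle. \tag{13}$$

We need the following two functions of $\zeta$:

$$\Phi(g,s)=\langle g,g\rangle\langle s,As\rangle-\langle s,g\rangle\langle g,As\rangle, \tag{14}$$

$$\Psi(y,s)=\langle y,y\rangle\langle s,As\rangle-\zeta\langle y,As\rangle^2+\langle y,As\rangle. \tag{15}$$

Determinants of resolvent forms such as (14) generate the first integrals of the Neumann system and its discretizations [7], [11] (see also [4, Section 2]). We borrow the idea from that theory, and verify directly the one identity that we need.

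**Lemma 2.1.** *If $y$ and $s$ are non-zero and $s^Ty=0$, then*

$$\Phi(y+P(s),s)=\Psi(y,s)=\Phi(y,s+Q(y)). \tag{16}$$

*The first equality also holds for $y=0$.*

*Proof.* Put $X=\langle y,y\rangle$, $Y=\langle y,As\rangle$ and $Z=\langle s,As\rangle$. By (13), $\langle s,y\rangle=\zeta Y$. With $t=1/s^TAs$ and $U=\langle As,As\rangle$, the left side of (16) is

$$(X+2tY+t^2U)Z-(\zeta Y+tZ)(Y+tU)=XZ-\zeta Y^2+tY(Z-\zeta U).$$

With $w=1/\|y\|^2$ and $V=\langle y,Ay\rangle$, the right side is

$$X(Z+2wY+w^2V)-(\zeta Y+wX)(Y+wV)=XZ-\zeta Y^2+wY(X-\zeta V).$$

By (13), $t(Z-\zeta U)=w(X-\zeta V)=1$, which gives (16). ∎

Consequently, if all the $e_j$ vanish, then $\Phi(g_j,s_j)$ is independent of $j$. We write it as $\Phi$ in the next two lemmas. They are quantitative forms of the orthogonality and dimension arguments in [12, Lemmas 2.4 and 2.5].

**Lemma 2.2.** *If $e_j=0$ and $\tau_j\le3\tau$ throughout the sequence, then*

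$$|s_i^Tg_j|\le C\|\Phi\|_D,\qquad k\le i<j\le k+n. \tag{17}$$

*Proof.* By (13) and the choice of $D$, we have $|\langle s_j,g_j\rangle|\ge\frac12$ on $D$. For $j>k$, define

$$\psi_j=1-\frac{\langle g_j,g_j\rangle}{r_j^2\langle s_j,g_j\rangle},\qquad v_j=s_{j-1}-\psi_js_j=(1-\psi_j)s_j-\frac{g_j}{r_j^2}.$$

These functions are analytic on $D$, and $\|\psi_j\|_D\le5$. Substitution gives

$$\langle v_j,g_j\rangle=0,\qquad r_j^2\langle v_j,As_j\rangle=\Phi/\langle s_j,g_j\rangle. \tag{18}$$

Fix $i$. For $j\ge i$, put $\pi_j=\psi_{i+1}\cdots\psi_j$, with $\pi_i=1$, and put $u_j=s_i-\pi_js_j$. Then $u_i=0$ and $u_{j+1}=u_j+\pi_jv_{j+1}$. We prove by induction on $j$ that

$$\|\langle u_j,g_j\rangle\|_D+r_j^2\|\langle u_j,As_j\rangle\|_D\le C\|\Phi\|_D. \tag{19}$$

There are at most $n$ steps, so $C$ may grow at each one.

Assume (19) for some $j<k+n$, and let $h=\langle u_j,g_{j+1}\rangle$. Since $g_{j+1}=g_j-P(s_j)$ and $1/s_j^TAs_j\le r_j^2/m$, we have $\|h\|_D\le C\|\Phi\|_D$. From (13) and $s_j^Tg_{j+1}=0$, we also have

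$$h(\zeta)=s_i^Tg_{j+1}+\zeta\langle u_j,Ag_{j+1}\rangle.$$

Taking $\zeta=0$ proves (17) for the pair $(i,j+1)$. The maximum principle, applied to $(h(\zeta)-h(0))/\zeta$, gives

$$\|\langle u_j,Ag_{j+1}\rangle\|_D\le C\|\Phi\|_D.$$

Finally, (9) and (18) show that $\langle u_{j+1},g_{j+1}\rangle=h$ and that

$$r_{j+1}^2\langle u_{j+1},As_{j+1}\rangle=r_{j+1}^2\langle u_j,As_j\rangle+\langle u_j,Ag_{j+1}\rangle+\frac{\pi_j\Phi}{\langle s_{j+1},g_{j+1}\rangle}.$$

As $r_{j+1}\le3\tau r_j$, this proves (19) for $j+1$. ∎

**Lemma 2.3.** *Under the conditions of Lemma 2.2, $r_{k+n}\le C\|\Phi\|_D\,r_k$.*

*Proof.* Consider the matrix of order $n+1$ with entries

$$B_{ij}=(r_is_i)^T(g_j/r_j),\qquad k\le i,j\le k+n.$$

Its rank is at most $n$, so $\det B=0$. Its diagonal entries are one, and all its entries are bounded by $3\tau$. By (11) and (17), the entries above the diagonal are bounded by $C\|\Phi\|_Dr_k/r_{k+n}$. In the expansion of $\det B$, every term except the product of the diagonal entries contains an entry above the diagonal. Hence

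$$1\le(n+1)!\,(3\tau)^n\,C\|\Phi\|_D\,r_k/r_{k+n},$$

which is the assertion. ∎

We now allow non-zero $e_j$. A forward comparison with a quadratic run is of little use, since an error of order $r_j^2$ can be much larger than $g_{j+1}$. In the backward direction, the same error is compared with $g_j$ and earlier gradients, and it stays relatively small. This is the central step of the paper.

**Lemma 2.4.** *There is a constant $c_0>0$, depending only on $n,m,M$ and $\tau$, with the following property. If $\tau_j\le\tau$ and $\|e_j\|\le\eta r_j^2$ throughout the sequence, and if $\eta r_k\le c_0$, then*

$$r_{k+n}\le C\,\|\Phi(g_{k+n},s_{k+n})\|_D\;r_k. \tag{20}$$

*Proof.* Set $\tilde g_{k+n}=g_{k+n}$ and $\tilde s_{k+n}=s_{k+n}$. For $j=k+n-1,\dots,k$, run the quadratic iteration backward:

$$\tilde s_j=\tilde s_{j+1}-Q(\tilde g_{j+1}),\qquad \tilde g_j=\tilde g_{j+1}+P(\tilde s_j). \tag{21}$$

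As long as (21) is defined, it gives $\tilde s_j^T\tilde g_{j+1}=0$ and $\tilde s_j^T\tilde g_j=1$. Thus the new sequence satisfies (9), and its defects (12) are zero.

For non-zero $u$ and $v$ we have

$$\|Q(u)-Q(v)\|=\frac{\|u-v\|}{\|u\|\|v\|},\qquad \|P(u)-P(v)\|\le\frac Mm\,\frac{\|u-v\|}{\|u\|\|v\|}. \tag{22}$$

The first relation is checked by squaring, and the second follows from $P(u)=A^{1/2}Q(A^{1/2}u)$.

Put $a_j=\|\tilde s_j-s_j\|$ and $b_j=\|\tilde g_j-g_j\|/r_j^2$. If $b_{j+1}r_{j+1}\le\frac12$, then $\|\tilde g_{j+1}\|\ge r_{j+1}/2$, and (9), (21) and (22) give

$$a_j\le a_{j+1}+2b_{j+1}. \tag{23}$$

If also $a_jr_j\le\frac12$, then $\|\tilde s_j\|\ge1/(2r_j)$, and (11), (12), (21) and (22) give

$$b_j\le\tau^2b_{j+1}+2(M/m)a_j+\eta. \tag{24}$$

Starting from $a_{k+n}=b_{k+n}=0$, at most $n$ applications of (23) and (24) yield $a_j,b_j\le C_1\eta$, where $C_1$ depends only on $n,M/m$ and $\tau$. Choose $c_0=1/(2C_1\tau)$. Then $C_1\eta r_j\le\frac12$ for every $j$, by (11). By backward induction, (21) is therefore defined and (23) and (24) are valid at every step.

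It follows that $\|\tilde g_j\|\le\frac32r_j$ and $\|\tilde s_j\|\le\frac32\|s_j\|$, so $\|\tilde g_j\|\|\tilde s_j\|\le3\tau$. Lemma 2.3 applies to the new sequence. Since the two sequences have the same last pair, it gives (20). ∎

It is essential that $\Phi$ is evaluated in (20) at the *end* of the $n$ steps. When $\nu=1$, we shall see that all later iterations together change $\Phi$ by only $O(r_{k+n})$. This is too little to remove a quantity of size $r_{k+n}/r_k$.

## 3 FORWARD ANALYSIS

We return to a run of the method under (7) and (8). From now on, $C$ and $c$ denote positive constants that depend only on $n,m,M,H,\nu$, the diameter of $\Omega$, and an upper bound for $\tau_1=\|d_1\|/\|g_1\|$. The standard start has $\tau_1=1$.

Write $f_k=f(x_k)$ and $x_{k+1}=x_k-t_ks_k$. Condition (7) gives

$$m\|x\|\le\|g(x)\|\le M\|x\|,\qquad m\|x\|^2\le2f(x)\le M\|x\|^2. \tag{25}$$

The values $f_k$ decrease, so $r_j\le Cr_k$ for $j\ge k$.

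**Lemma 3.1.** *If $g_k\ne0$, then*

$$\|e_k\|\le Cr_k^\nu/\|s_k\|\le Cr_k^{1+\nu}, \tag{26}$$

$$f_k-f_{k+1}\ge cf_k/\tau_k^2, \tag{27}$$

$$\|s_k\|^2\,|t_k-2(f_k-f_{k+1})|\le Cr_k^\nu. \tag{28}$$

*Proof.* Let $G_k$ be the mean of the Hessian over the segment from $x_k$ to $x_{k+1}$. Then $g_{k+1}=g_k-t_kG_ks_k$, and multiplication by $s_k^T$ gives $t_k=1/s_k^TG_ks_k$. Hence

$$e_k=\frac{As_k}{s_k^TAs_k}-\frac{G_ks_k}{s_k^TG_ks_k}.$$

Taylor's formula at $x_{k+1}$ and (3) give

$$2(f_k-f_{k+1})=t_k\,\frac{s_k^TG_k's_k}{s_k^TG_ks_k},$$

where $G_k'$ is the Hessian at a point of the segment. Both $G_k$ and $G_k'$ obey the bounds in (7). By (8) and (25), both are within $Cr_k^\nu$ of $A$. This proves (26). Since $1/M\le t_k\|s_k\|^2\le1/m$, it also proves (28) and the bound $f_k-f_{k+1}\ge c/\|s_k\|^2=cr_k^2/\tau_k^2$. The last bound and (25) give (27). ∎

The next lemma takes the place of [12, Lemma 3.6]. The quantity $E_k$ in its proof vanishes for the standard linear conjugate gradient method, by an identity of Hestenes and Stiefel [6].

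**Lemma 3.2.** *There are constants $\tau\ge1$ and $q<1$ such that, whenever $g_k\neq0$,*

$$\tau_k\le\tau,\qquad f_{k+1}\le qf_k,\qquad \sum_{j\ge k}r_j^\nu\le Cr_k^\nu. \tag{29}$$

*Proof.* Let $E_k=2f_k\|s_k\|^2-s_k^Tx_k$. If $g_{k+1}\ne0$, then (9) and (10) give

$$E_{k+1}-E_k=\|s_k\|^2\big(t_k-2(f_k-f_{k+1})\big)+\frac{2f_{k+1}-g_{k+1}^Tx_{k+1}}{r_{k+1}^2}.$$

By (8), both $2f(x)$ and $g(x)^Tx$ are within $C\|x\|^{2+\nu}$ of $x^TAx$. Together with (28), this shows that $|E_{k+1}-E_k|\le Cr_k^\nu$.

From (25), $c\tau_k^2-C\tau_k\le E_k\le C\tau_k^2$. Hence there is a constant $C_0$ such that $W_k=E_k+C_0$ lies between $c\tau_k^2$ and $C\tau_k^2$. Using (25) and (27), we find that

$$\log\frac{W_{k+1}}{W_k}\le C\,\frac{r_k^\nu}{\tau_k^2}\le Cf_k^{\nu/2-1}(f_k-f_{k+1})\le C\int_{f_{k+1}}^{f_k}u^{\nu/2-1}\,du.$$

The integrals add up to at most $(2/\nu)f_1^{\nu/2}$. Thus $W_k\le CW_1$, which bounds $\tau_k$. The other two assertions now follow from (27) and (25). ∎

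We use this value of $\tau$ in the definition of $D$. Put $\Phi_k=\Phi(g_k,s_k)$ if $g_k\ne0$, and $\Phi_k=0$ otherwise.

**Lemma 3.3.** *The functions $\Phi_k$ converge uniformly on $D$ to a function $\Phi_\infty$. Moreover,*

$$\|\Phi_k-\Phi_\infty\|_D\le Cr_k^\nu \tag{30}$$

*for all $k$, and $\|\Phi_{k+1}\|_D\le Cr_{k+1}/r_k$ if $g_k\ne0$.*

*Proof.* Let $g_k\ne0$. Both $g_{k+1}$ and $g_{k+1}-e_k=g_k-P(s_k)$ are orthogonal to $s_k$. By Lemma 2.1,

$$\Phi_k=\Psi(g_{k+1}-e_k,s_k),\qquad \Phi_{k+1}=\Psi(g_{k+1},s_k).$$

The second equality remains true if $g_{k+1}=0$, as $\Psi(0,s)=0$. From (13) and (15),

$$\|\Psi(y,s)-\Psi(y',s)\|_D\le C\|y-y'\|\,\|s\|\,\big(1+\|y\|\|s\|+\|y'\|\|s\|\big).$$

By (26) and (29), the numbers $\|e_k\|\|s_k\|$ and $r_{k+1}\|s_k\|$ are bounded by $C$. Therefore

$$\|\Phi_{k+1}-\Phi_k\|_D\le Cr_k^\nu,\qquad \|\Phi_{k+1}\|_D\le Cr_{k+1}\|s_k\|\le Cr_{k+1}/r_k.$$

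Summing the first bound by means of (29) gives the convergence and (30). ∎

We attach to the run the number

$$\varepsilon=\|\Phi_\infty\|_D.$$

It is zero if the run terminates. It controls the speed of convergence from both sides.

**Lemma 3.4.** *If $g_k\ne0$, then*

$$\varepsilon\le C\left(\frac{r_{k+1}}{r_k}+r_{k+1}^\nu\right), \tag{31}$$

$$\frac{r_{k+n}}{r_k}\le C\left(\varepsilon+r_{k+n}^\nu\right). \tag{32}$$

*Proof.* Inequality (31) is immediate from Lemma 3.3. To prove (32), we may assume that $r_{k+n}>0$. By (11), $r_j\ge r_{k+n}/\tau$ for $k\le j<k+n$. For these indices, (26) therefore gives $\|e_j\|\le\eta r_j^2$ with $\eta=Cr_{k+n}^{\nu-1}$.

If $\eta r_k>c_0$, then $r_{k+n}/r_k\le Cr_{k+n}^\nu$, and (32) holds. Otherwise Lemma 2.4 gives $r_{k+n}/r_k\le C\|\Phi_{k+n}\|_D$, and (32) follows from (30). ∎

We can now prove the main result.

**Theorem 3.5.** *Assume (7), and assume (8) with $\nu=1$. There are positive constants $c$, $C$ and $\delta$, depending only on $n,m,M,H$, the diameter of $\Omega$ and an upper bound for $\|d_1\|/\|g_1\|$, such that every run of (2)–(4) satisfies*

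$$\|g_{l+1}\|\ge c\,\varepsilon\,\|g_l\|\qquad\text{for all } l, \tag{33}$$

$$\|g_{k+n}\|\le C\varepsilon\,\|g_k\|\qquad\text{whenever }\|g_k\|\le\delta. \tag{34}$$

*In particular, (6) holds. If $K$ is the first index with $\|g_K\|\le\delta$, then exactly one of the following cases occurs.*

*(i) The run terminates, and $g_{K+n}=0$.*

*(ii) The run converges only linearly, and*

$$\frac{\|g_{l+1}\|}{\|g_l\|}\ge\frac cC\,\frac{\|g_{K+n}\|}{\|g_K\|}>0\qquad\text{for all } l.$$

*Proof.* Both (33) and (34) are trivial after termination. Before it, the boundedness of $r_l$ gives $r_{l+1}\le Cr_{l+1}/r_l$, so (31) implies (33).

Let $C_2$ be the constant in (32), and put $\delta=1/(2C_2)$. If $0<r_k\le\delta$, then

$$r_{k+n}\le C_2\varepsilon r_k+C_2r_kr_{k+n}\le C_2\varepsilon r_k+\tfrac12r_{k+n},$$

which proves (34). Eliminating $\varepsilon$ gives (6).

The index $K$ exists by (29). If $\varepsilon=0$, then (34) gives case (i). If $\varepsilon>0$, then (33) shows that no gradient vanishes, and (33) and (34) give case (ii). ∎

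By (29), $K$ is bounded by a constant, and hence so is the length of every terminating run. For the standard start we have $\Phi_1=0$, so $\varepsilon\le C\|g_1\|$ by (30). The case $k=1$ of (34) is then the $n$-step quadratic estimate of [1]. Restarts allow that estimate to be used repeatedly. Without them, (33) shows that the reduction factors stay above a fixed multiple of $\varepsilon$.

Convexity is needed only near the limit point.

**Corollary 3.6.** *Let $f$ be any differentiable function. Let (2) and (3) generate an infinite sequence from any $x_1$ and any downhill $d_1$, and suppose that $x_k\to x^*$ and $g(x^*)=0$. Assume that $f$ is twice continuously differentiable near $x^*$, that $\nabla^2f(x^*)$ is positive definite, and that $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(\|x-x^*\|)$. Then*

$$0<\liminf_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\le\limsup_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}<1.$$

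*Proof.* Take a small ball about $x^*$ on which the Hessian is uniformly positive definite and satisfies the Lipschitz bound. Let $\Omega$ be the part of this ball where $f<f(x^*)+a$, with $a>0$ so small that $\overline\Omega$ lies inside the ball. After a translation, our standing assumptions hold with $\nu=1$.

A tail of the sequence lies in $\Omega$ and satisfies (4). It is therefore a run in our sense, and it does not terminate. The result follows from Theorem 3.5, (25) and (29). ∎

## 4 EXCEPTIONAL CASES

In this section we consider the runs that do not converge only linearly, and we allow $\nu<1$. First we show that such runs must be very fast.

**Lemma 4.1.** *Assume (7), and assume (8) with $\nu<1$. Then every run either converges only linearly or satisfies*

$$\|g_{k+n}\|\le C\|g_k\|^{1/(1-\nu)}\qquad\text{for all } k. \tag{35}$$

*Proof.* If $\varepsilon>0$, the run does not terminate, and (31) gives (5) because $r_k\to0$. If $\varepsilon=0$, then (32) gives (35). ∎

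The starting data that satisfy (4) correspond to the points of the hypersurface

$$\Sigma=\{(x,s):\ x\in\Omega,\ s^Tg(x)=1\}.$$

On $\Sigma$ we use the measure $d\mu=\|g(x)\|^{-1}\,dS_x(s)\,dx$, where $dS_x$ is Lebesgue measure on the hyperplane $s^Tg(x)=1$. It has the same null sets as surface measure. Let $x^+$ be the result of the line search from $x$ along $-s$. Where $x^+\ne0$, one iteration is the map

$$T(x,s)=\big(x^+,\ s+Q(g(x^+))\big).$$

**Lemma 4.2.** *The map $T$ is injective and continuously differentiable. Its Jacobian with respect to $\mu$ is*

$$J(x,s)=\frac{s^T\nabla^2f(x)s}{s^T\nabla^2f(x^+)s}. \tag{36}$$

*Proof.* The value $T(x,s)$ determines $x^+$, and hence $s$. By (7), $x$ is then the only point of $\Omega$ on the line $x^++Rs$ at which $s^Tg=1$. So $T$ is injective.

Let $\sigma(x,s)=s^Tg(x)$. We extend $T$ locally to $R^{2n}$ by taking $x^+=x-ts$, where $t=t(x,s)$ solves

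$$\sigma(x-ts,s)=\sigma(x,s)-1.$$

The implicit function theorem shows that $t$ is continuously differentiable. Differentiating this equation with respect to $x$ in the direction $s$ gives $1-s^T\nabla_xt=J$. Thus the map $(x,s)\mapsto(x^+,s)$ has determinant $J$. The subsequent addition of $Q(g(x^+))$ to $s$ has determinant one, and it increases $\sigma$ by one.

The extended map therefore preserves $\sigma$ and has determinant $J$. Since $dx\,ds=d\sigma\,d\mu$ along $\Sigma$, this proves (36). ∎

**Theorem 4.3.** *Assume (7) and (8), with any $0<\nu\le1$. Then the method converges only linearly for almost every starting pair in $\Sigma$.*

*Proof.* Since $\Omega$ is bounded, we may assume that $\nu<1$. Termination in one step means that $s=x/(g(x)^Tx)$. This defines a null set because $n\ge2$. By Lemma 4.2, its preimages under the iterates of $T$ are also null. Hence almost every run is infinite.

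Choose $p>1$ with $p^n<1/(1-\nu)$. An infinite run that satisfies (35) has

$$r_{k+1}\le r_k^p \tag{37}$$

for infinitely many $k$, since otherwise $r_{k+n}\ge r_k^{p^n}$ for all large $k$. By Lemma 4.1, it is enough to show that almost every run satisfies (37) only finitely often.

Fix an integer $N$ and a rational number $a>0$. Let $W$ be the set of starting pairs of infinite runs with $\tau_1\le N$ and $f_2\le a<f_1$. Countably many such sets cover all infinite runs. Let $\tau$ be given by Lemma 3.2 for this $N$, and define

$$F=\{(x,s)\in\Sigma:\ \|g(x)\|\|s\|\le\tau,\ \ \|g(x^+)\|\le\|g(x)\|^p\}.$$

On $F$ we have

$$s=\frac{x-x^+}{g(x)^T(x-x^+)},\qquad\|x^+\|\le C\|x\|^p,\qquad g(x)^Tx\ge m\|x\|^2.$$

For small $x$, these relations confine $s$ to a ball of radius $C\|x\|^{p-2}$ about $x/(g(x)^Tx)$. For the remaining $x$, the vector $s$ is bounded. Consequently,

$$\mu(F)\le C\int_\Omega\|x\|^{(p-2)(n-1)-1}\,dx=C\int_\Omega\|x\|^{(p-1)(n-1)-n}\,dx<\infty.$$

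The sets $T^kW$, $k\ge0$, are pairwise disjoint. Indeed, if $T^iz=T^jz'$ with $z,z'\in W$ and $i<j$, then injectivity gives $z=T^{j-i}z'$. The value of $f$ at $z$ is then at most $a$, which contradicts $z\in W$.

Along a run that starts in $W$, (8) and (36) give $|\log J(x_j,s_j)|\le Cr_j^\nu$. By (29), the Jacobians of all the maps $T^k$ are thus bounded below on $W$ by one positive constant. It follows that

$$\sum_{k\ge0}\mu\{z\in W:\ T^kz\in F\}\le C\sum_{k\ge0}\mu(F\cap T^kW)\le C\mu(F)<\infty.$$

The Borel-Cantelli lemma completes the proof. ∎

The standard starts form a null subset of $\Sigma$, so Theorem 4.3 says nothing about them, whereas Theorem 3.5 includes them. Our last result shows that the Lipschitz condition in Theorem 3.5 cannot be replaced by any weaker concave modulus of continuity, even for the standard start.

**Theorem 4.4.** *Let $\omega$ be continuous, non-decreasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. For every $n\ge2$ there are a function $f\in C^2(R^n)$ and a point $x_1$ such that*

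$$\tfrac12I\preceq\nabla^2f(x)\preceq\tfrac32I,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|) \tag{38}$$

*for all $x$ and $y$, and such that the run with $d_1=-g_1$ converges Q-superlinearly without terminating.*

*Proof.* We construct the run first, and then interpolate it in the usual way. Let $0<\theta\le1/16$ be a small number, and put $r_1=1$ and $\rho_0=0$. Because $t/\omega(t)\to0$, we can successively choose $r_{k+1}>0$ so small that

$$\rho_k=r_{k+1}/r_k\le\theta\min\{\omega(r_{k+1}),\,1/k\}.$$

Put $s_0=0$. For $k\ge1$, choose a vector $g_k$ of length $r_k$ that is orthogonal to $s_{k-1}$, and set $s_k=s_{k-1}+Q(g_k)$. Then (9) holds, $\tau_1=1$ and $\tau_{k+1}^2=1+\rho_k^2\tau_k^2$, so $\tau_k\le2$ for all $k$. Define

$$x_k=\sum_{j\ge k}Q(s_j).$$

Since $\|Q(s_j)\|\le r_j$, we have $\|x_{k+1}\|\le2\rho_kr_k$. Since $g_k=Q(s_k-s_{k-1})$, relation (22) gives

$$\|Q(s_k)-g_k\|\le r_k^2\|s_{k-1}\|\le2\rho_{k-1}r_k.$$

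Therefore

$$\|g_k-x_k\|\le2(\rho_{k-1}+\rho_k)r_k\le4\theta r_k\min\{1,\omega(r_k)\}. \tag{39}$$

Fix a smooth function $\chi$ that equals one near the origin and is supported in the ball of radius $\frac14$. Let

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge1}p_k(x),\qquad p_k(x)=(g_k-x_k)^T(x-x_k)\;\chi\!\left(\frac{x-x_k}{r_k}\right).$$

By (39), $p_k$ is supported in the shell $r_k/2\le\|x\|\le3r_k/2$, and these shells are disjoint. With $C$ depending only on $\chi$, we have

$$\|\nabla^2p_k\|\le C\theta\min\{1,\omega(r_k)\},\qquad\|\nabla^3p_k\|\le C\theta\,\omega(r_k)/r_k.$$

The $C^2$ norms of the $p_k$ tend to zero, so the series converges in $C^2$. The monotonicity and concavity of $\omega$ give

$$\|\nabla^2p_k(x)-\nabla^2p_k(y)\|\le C\theta\,\omega(r_k)\min\{1,\|x-y\|/r_k\}\le C\theta\,\omega(\|x-y\|).$$

At most two indices $k$ contribute for any given $x$ and $y$. Hence (38) holds if $\theta$ is small enough.

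By construction, $\nabla f(0)=0$ and $\nabla f(x_k)=g_k$. The step $x_{k+1}-x_k$ is a positive multiple of $-s_k$, and it is orthogonal to $g_{k+1}$. Also $s_1=Q(g_1)$. Thus $\{x_k\}$ is the run with $d_1=-g_1$. It is infinite, and $\|g_{k+1}\|/\|g_k\|=\rho_k\to0$. ∎

Theorem 3.5 depends on the Fletcher-Reeves formula. It is false for the Polak-Ribière method [8] already when $n=2$. For that method with exact line searches, $d_k$ is orthogonal to $G_{k-1}d_{k-1}$. By (3), $x_k$ is orthogonal to $\bar G_kd_{k-1}$, where $\bar G_k$ is the mean Hessian between $0$ and $x_k$. If $n=2$ and $\nu=1$, the angle between the lines spanned by $d_k$ and $x_k$ is therefore $O(r_{k-1})$, which gives $r_{k+1}=O(r_kr_{k-1})$. So, for strongly convex functions of two variables with Lipschitz Hessian, every infinite Polak-Ribière run converges superlinearly, and no infinite Fletcher-Reeves run does.

We have not treated the Polak-Ribière method for $n\ge3$, nor inexact line searches. The constants produced by our proofs grow rapidly with $n$ and $M/m$, and we have not tried to optimize them.
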